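# The Round Complexity of Robustly Learning Monotone Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone single-index models with Gaussian inputs and adversarial labels can be learned in polynomial time to within a constant factor of the optimal square loss, plus $\epsilon$. The known spectral algorithm returns to the data $\Theta(\log(1/\epsilon))$ times. We determine how much of this adaptivity is necessary. For efficient statistical query algorithms, the number of rounds is $\log^*(1/\epsilon)\pm O(1)$. For queries that are linear in the label, as those of the spectral iteration are, the number of rounds from a warm start is $\log_2\log(1/\epsilon)\pm O(1)$. In both models we find the trade-off between rounds and approximation ratio to within three rounds. The lower bounds allow exponentially many queries and arbitrary hypotheses. They use label noise to split the single hidden direction into a chain of directions, of which each round can discover only one.

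## 1 Introduction

A single-index model (SIM) predicts a label by $\sigma(\mathbf w\cdot\mathbf x)$, where both the direction $\mathbf w$ and the activation $\sigma$ are unknown. Monotone Lipschitz SIMs have long been known to be learnable under zero-mean noise [KS09]. Following progress on adversarial noise [GGKS23, ZWDD24, ZWDD25], Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD25] achieved a constant ratio in polynomial time for the following task.

**Problem 1.1 (Robustly Learning Monotone SIMs).** Let $(\mathbf x,y)\in\mathbb R^d\times[-1,1]$ with $\mathbf x$ standard Gaussian. Write $\mathcal L(\mathbf w;\sigma)=\mathbf E(y-\sigma(\mathbf w\cdot\mathbf x))^2$. Let $\mathrm{OPT}$ be its minimum over unit vectors $\mathbf w$ and non-decreasing $\sigma:\mathbb R\to[-1,1]$. A learner has *ratio* $K$ if, given $\epsilon\in(0,1/4)$, with probability at least $2/3$ it outputs $h$ with $\mathbf E(y-h(\mathbf x))^2\le K(\mathrm{OPT}+\epsilon)$.

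Lipschitz activations and activations with a bounded $(2+\zeta)$-th moment reduce to this case by truncating at a polynomially large level $B$ and rescaling [WZDD25, §2.3]. This replaces $\epsilon$ by $\epsilon/B^2$.

The algorithm of [WZDD25] first thresholds the labels to obtain a rough direction. It then takes a random walk of $\Theta(\log(1/\epsilon))$ steps. Each step is computed from the slice vectors $\mathbf E[y\,\mathbf x^{\perp\mathbf w}\mathbb 1\{\mathbf w\cdot\mathbf x\in I\}]$, where $I$ is an interval and $\mathbf x^{\perp\mathbf w}$ is the component of $\mathbf x$ orthogonal to $\mathbf w$. These vectors can be measured only after the previous step has produced $\mathbf w$. We ask:

*How short can this walk be, with the same statistics or with any others?*

We measure adaptivity in the statistical query (SQ) model [Kea98]. An *$(r,q,\tau)$-learner* works in $r$ rounds. In each round it submits at most $q$ functions $\psi(\mathbf x,y)\in[-1,1]$, and then receives their expectations up to an adversarial error $\tau$. It is *efficient* if $q$, $1/\tau$ and its running time are $\mathrm{poly}(d,1/\epsilon)$. It is *correlational* if every query has the form $y\,\psi(\mathbf x)$.

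Let $\log^{(0)}t=t$ and $\log^{(j+1)}t=\max\{1,\log\log^{(j)}t\}$. Let $\log^*t$ be the least $j$ with $\log^{(j)}t=1$.

**Theorem 1.2 (General Queries).**

(a) *For every $r\ge3$, an efficient deterministic $r$-round learner outputs a monotone SIM with ratio $O(\log^{(r-2)}(1/\epsilon))$.*

(b) *For every integer $k\ge1$ there is $C_k$ such that the following holds for all $r\ge1$. If $\log^{(r)}(1/\epsilon)\ge C_k$ and $d\ge\epsilon^{-8}$, then every $(r,\exp(d^{1/5}),d^{-k})$-learner has ratio at least $\sqrt{\log^{(r)}(1/\epsilon)}/C_k$. This holds even when $y\in\{\pm1\}$ and some homogeneous halfspace has loss at most $\epsilon$.*

Thus a constant ratio takes $\log^*(1/\epsilon)\pm O(1)$ rounds. In the lower bound, the $O(1)$ depends only on the ratio and on the polynomial that bounds the learner's resources.

The slice vectors above are correlational. Such queries cannot handle very biased activations on their own [GV25], so we grant them the guarantee of the initialization in [WZDD25, §3.1]. A unit vector $\mathbf w^{(0)}$ is a *warm start* if, for some $M\ge2$, it is within angle $1/M$ of a unit vector $\mathbf w^*$ with $\mathcal L(\mathbf w^*;\sigma)=O(\mathrm{OPT}+\epsilon)$, for an activation $\sigma$ that is constant on $(-\infty,-M)$ and on $(M,\infty)$.

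**Theorem 1.3 (Correlational Queries).** *Suppose the learner is given a warm start, and let $r\ge1$.*

(a) *An efficient deterministic correlational $r$-round learner outputs a monotone SIM with ratio $O(\epsilon^{-1/2^{r-1}})$.*

(b) *For every integer $k\ge1$ there is $C_k$ such that, if $\epsilon^{-1/2^{r+1}}\ge C_k$ and $d\ge\epsilon^{-8}$, every correlational $(r,\exp(d^{1/5}),d^{-k})$-learner has ratio at least $\epsilon^{-1/2^{r+1}}/C_k$.*

So the spectral walk can be shortened to $\log_2\log(1/\epsilon)+O(1)$ steps. No method based on statistics linear in $y$ saves more than a constant number of further steps.

SQ learners and locally private protocols in which each user responds once simulate each other, with polynomial overhead and the same number of rounds ([KLNRS11]; see [DF19, §§1.1, 2]). Theorem 1.2 therefore also gives the round complexity of locally private learning with polynomially many users and a constant privacy parameter.

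**Comparison to Prior Work.** The iterations of [ZWDD25, WZDD25] shrink the angle by a constant factor per step. The recent approximation scheme of [LWY26] for biased ReLU networks also searches to logarithmic depth. For halfspaces, averaging gives error $O(\mathrm{OPT}\sqrt{\log(1/\mathrm{OPT})})$ [KKMS08], and localization removes the logarithm [ABL17, DKS18]. The contraction in our halfspace subroutine comes from [DKS18], and we claim no novelty for it. What we add on the algorithmic side is the treatment of unknown activations and arbitrary biases at a cost of $O(1)$ rounds, together with the accelerated spectral iteration.

Interaction is known to be necessary for masked parities [KLNRS11] and for distribution-free learning of halfspaces [DF19, DF20]. Those results exclude one-round algorithms. Under Gaussian inputs, [DKTZ20] exclude a constant ratio for convex surrogates. We know of no earlier bound that excludes a constant ratio for general SQ algorithms in this setting, even with one round.

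Our lower bounds use moment matching [DKS17], its dual formulation [DKPZ21], and its version relative to a known subspace [DIKR25]. Revealing one direction per round is the pattern of Nemirovski's bound for parallel optimization [Nem94]. Directions are also discovered sequentially in multi-index models [DIKR25, DLB25]. In our instances the target has only one direction, and the noise creates the sequence.

### 1.1 Technical Overview

**One Level Set Suffices.** Each label $\mathbb 1\{y>t\}$ is a noisy halfspace with normal $\mathbf w^*$. Suppose that every one of them is too noisy to locate $\mathbf w^*$ within angle $\theta$. We show that the labels then carry as much squared error as a rotation by $\theta$ would create. It is therefore enough to learn all level sets in parallel and keep the best direction.

**A Long Step in Place of a Walk.** When the loss is $R\cdot\mathrm{OPT}$, the top eigenvector used in [WZDD25] is within $O(R^{-1/2})$ of the ideal update direction. A step of the right length thus divides the angle by about $\sqrt R$. Monotonicity makes our bound on the loss fall at least in proportion, so $R$ becomes $O(\sqrt R)$. We try all step lengths in parallel.

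**Hiding One Direction per Round.** The halfspace $\mathrm{sign}(z_1+\theta z_2)$ reveals $z_2$ through low-degree moments of size $\theta$. Against correlational queries, these moments can be subtracted at a cost of $\theta^2$. Against general queries, we cancel them by flipping labels where $z_2$ is large, at a cost of $\theta/\sqrt{\log(1/\theta)}$. Both costs are below the loss $\theta$ of ignoring $z_2$. On each slice of $z_1$ the target is again a halfspace, so the construction can be nested.

## 2 Notation and Preliminaries

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\theta(\mathbf u,\mathbf v)$ for the angle between two vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm. For random variables, $\|\cdot\|_p$ is the $L_p$ norm and $\langle\cdot,\cdot\rangle$ the $L_2$ inner product. Arguments of functions are standard Gaussian unless stated otherwise. The symbols $\lesssim$ and $\approx$ hide absolute constants.

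Our algorithms may query functions bounded by $1+\|\mathbf x\|^2$. Clipping and rescaling turns these into legal queries at a polynomial cost in tolerance. For $a\ge0$ we use the standard estimates
$$\bar\Phi(a)\approx\phi(a)/(1+a),\qquad\log(1/\bar\Phi(a))\approx(1+a)^2.\tag{1}$$

**Fact 2.1.** *Let $Z$ be standard normal and independent of an event $B$. If $E\subseteq B$ and $\Pr[E]\le\nu$, then $\mathbf E[|Z|\mathbb 1_E]\lesssim\nu\sqrt{\log(2+\Pr[B]/\nu)}$.*

*Proof.* Take expectations in $|Z|\mathbb 1_E\le s\mathbb 1_E+(|Z|-s)_+\mathbb 1_B$ with $s^2=2\log(2+\Pr[B]/\nu)$. ∎

Let $n=\lceil1/\epsilon\rceil$. Partition $\mathbb R$ into intervals $I_1,\dots,I_n$ of equal Gaussian mass, and let $\Pi$ average a function over each of them. If $f$ has total variation at most $2$, then summing its squared oscillations over the intervals gives
$$\|f-\Pi f\|_2^2\le4/n\le4\epsilon.\tag{2}$$

**Lemma 2.2 (Fitting).** *Given a polynomially long list $\mathcal W$ of unit vectors, one efficient correlational round finds a monotone SIM with loss at most $2\min_{\mathbf w\in\mathcal W,\sigma}\mathcal L(\mathbf w;\sigma)+O(\epsilon)$.*

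*Proof.* An activation with value $c_i$ on $I_i$ has loss
$$\mathbf Ey^2+\frac1n\sum_ic_i^2-2\sum_ic_i\,\mathbf E[y\mathbb 1\{\mathbf w\cdot\mathbf x\in I_i\}].$$
Query the last expectations with tolerance $\epsilon/n$. Minimize over $\mathbf w\in\mathcal W$ and $-1\le c_1\le\dots\le c_n\le1$, which is a convex program for each $\mathbf w$. The activation $\Pi\sigma$ is feasible, so (2) gives the claim. ∎

## 3 Robustly Learning SIMs in $\log^*$ Rounds

Let $\delta=1/\lceil\epsilon^{-1/2}\rceil$, and let $\bar y$ be $y$ rounded down to a multiple of $\delta$. Below, $c>0$ is a small absolute constant.

> **Algorithm 1 (Main Algorithm).**
> 1. Form the labels $Y=\mathbb 1\{\bar y>t\}$ and $Y=\mathbb 1\{\bar y\le t\}$ for all $t\in\delta\mathbb Z\cap[-1,1]$.
> 2. For each $Y$ and all multiples $a\ge0$ and $\nu>0$ of $\epsilon$ with $\nu\le c\bar\Phi(a)$, run the subroutine of Proposition 3.2 for $r-1$ rounds. All runs proceed in parallel.
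> 3. Let $\mathcal W$ contain the outputs, their negatives, and one arbitrary unit vector.
> 4. Return the SIM given by Lemma 2.2.

Section 3.1 relates the square loss to the level sets. Section 3.2 gives the subroutine, and Section 3.3 combines the two.

### 3.1 From Level Sets to the Square Loss

Fix a unit vector $\mathbf w^*$ and a non-decreasing $\sigma:\mathbb R\to[-1,1]$, and let $z=\mathbf w^*\cdot\mathbf x$. Call $t$ a *level* if $a_t=\inf\{a:\sigma(a)>t\}$ is finite. Its noise rate is
$$\nu_t=\Pr[\mathbb 1\{y>t\}\ne\mathbb 1\{z>a_t\}].$$

**Proposition 3.1 (Level-Set Inequality).** *Let $\mathbf w$ be a unit vector with $\theta=\theta(\mathbf w,\mathbf w^*)>0$, and let $\omega(a)=\min\{\theta,1/(1+|a|)\}$. Suppose that $K\ge1$ and that every level satisfies $\omega(a_t)\phi(a_t)\le K(\nu_t+\epsilon)$. Then*
$$\|\sigma(\mathbf w\cdot\mathbf x)-\sigma(z)\|_2^2\lesssim K^2\big(\|y-\sigma(z)\|_2^2+\epsilon\big).$$

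*Proof.* Put $\kappa=1/(8K)$. Define $b_0=0$, $b_{i+1}=b_i+\kappa\omega(b_i)$ and $b_{-i}=-b_i$ for $i\ge0$. The cells $[b_i,b_{i+1}]$, $i\in\mathbb Z$, cover the line. On each cell, both $\omega$ and $\phi$ vary by a factor of at most $2$. Hence the Gaussian mass $\mu_i$ of cell $i$ is at most $4\kappa\omega(a)\phi(a)$ for every $a$ in that cell. Let
$$\lambda_i=\sigma(b_{i+1})-\sigma(b_i),\qquad\Gamma=\sum_i\lambda_i^2\mu_i.$$

We first bound $\Gamma$ by the noise. For $\lambda_i>0$, let $t$ be the midpoint of $[\sigma(b_i),\sigma(b_{i+1})]$. Then $a_t$ lies in cell $i$, so the hypothesis gives $\nu_t+\epsilon\ge2\mu_i$. Let $E_i$ be the event that $\mathbb 1\{y>t\}\ne\mathbb 1\{z>a_t\}$ and $z$ lies outside cell $i$. Then $\Pr[E_i]\ge\mu_i-\epsilon$.

On $E_i$, the segment between $\sigma(z)$ and $y$ covers half of $[\sigma(b_i),\sigma(b_{i+1})]$. These intervals have disjoint interiors, so $|y-\sigma(z)|\ge\frac12\sum_i\lambda_i\mathbb 1_{E_i}$. We square, drop the cross terms and use $\sum_i\lambda_i^2\le4$ to obtain
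$$\Gamma\le4\|y-\sigma(z)\|_2^2+4\epsilon.\tag{3}$$

Next we bound the effect of the rotation in terms of $\Gamma$. Let $f$ interpolate $\sigma$ linearly between the points $b_i$. Then $\|f-\sigma\|_2^2\le\Gamma$ and $\|\omega f'\|_2^2\le\Gamma/\kappa^2$. Let $M=\max\{0,1/\theta-1\}$. Write $f=f_0+f_1$, where $f_0$ is $f$ with its argument clipped to $[-M,M]$. We have $\omega=\theta$ wherever $f_0'\ne0$, and $\omega(a)=1/(1+|a|)$ wherever $f_1'(a)\neq0$.

The Hermite expansion and the inequality $1-\cos^i\theta\le i\theta^2/2$ give
$$\|f_0(\mathbf w\cdot\mathbf x)-f_0(z)\|_2\le\theta\|f_0'\|_2\le\|\omega f'\|_2.$$
Since $f_1(0)=0$, integration by parts and (1) give
$$\int_0^\infty f_1^2\phi=2\int_0^\infty f_1f_1'\bar\Phi\lesssim\int_0^\infty|f_1|\,|\omega f'|\,\phi.$$
The negative half-line is symmetric, so Cauchy–Schwarz yields $\|f_1\|_2\lesssim\|\omega f'\|_2$. By the triangle inequality, $\|\sigma(\mathbf w\cdot\mathbf x)-\sigma(z)\|_2^2\lesssim K^2\Gamma$. Now apply (3). ∎

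### 3.2 The Halfspace Subroutine

**Proposition 3.2.** *Suppose $a\ge0$ and $\nu\in[\epsilon,c\bar\Phi(a)]$ are given, and $Y\in\{0,1\}$ satisfies $\Pr[Y\ne\mathbb 1\{\mathbf w^*\cdot\mathbf x>a\}]\le\nu$. For every $j\ge1$, an efficient deterministic algorithm finds in $j+1$ rounds a unit vector $\mathbf w$ with*
$$\theta(\mathbf w,\mathbf w^*)\lesssim\sqrt{\log^{(j)}(1/\epsilon)}\;\nu/\phi(a).$$
*If $a\le80$, then $j$ rounds suffice.*

For large $a$, we first isolate the directions of large second moment and then search a net in their span, as in the robust mean estimator of [DKKLMS18]. Second moments of the positive examples also serve as an initialization in [LWY26].

*Proof.* Put $p=\bar\Phi(a)\ge\epsilon$ and $\beta=\nu/\phi(a)$.

**Averaging.** In the first round, estimate $\mathbf E[Y\mathbf x]$ to within $\nu$. Without noise this vector equals $\phi(a)\mathbf w^*$. Apply Fact 2.1 in each direction, with $B$ the whole space. It shows that the estimate is within angle $\alpha_0=C\beta\sqrt{\log(1/\nu)}$ of $\mathbf w^*$, for an absolute constant $C$. By (1) and $\nu\le cp$, we have $\alpha_0\lesssim c\sqrt{\log(1/c)}$. So $\alpha_0\le1/2$ when $c$ is small.

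**Large thresholds.** Suppose $a>80$. We find a vector within angle $40/a$ of $\mathbf w^*$ by the end of round two.

Consider the measure $\mathsf A(E)=\Pr[Y=1,\mathbf x\in E]/p$. Its density with respect to the Gaussian is at most $1/p$. On every event it is within $c$ of the Gaussian conditioned on $\mathbf w^*\cdot\mathbf x>a$. Under that conditional law, the overshoot $\mathbf w^*\cdot\mathbf x-a$ is stochastically dominated by a half-normal variable. Hence $\mathbf u\cdot(\mathbf x-a\mathbf w^*)$ has second moment at most $1$ for every unit $\mathbf u$. Chebyshev's inequality gives
$$\mathsf A(|\mathbf u\cdot\mathbf x-a\,\mathbf u\cdot\mathbf w^*|\le2)\ge3/4-c\ge2/3.\tag{4}$$

In the first round, also estimate $\int\mathbf x\mathbf x^\top d\mathsf A$ to within $1$ in operator norm. Let $V$ be spanned by the eigenvectors of the estimate with eigenvalue at least $5$, and let $D=\dim V$. A subscript $V$ denotes projection onto $V$. We have $\int\|\mathbf x_V\|^2d\mathsf A\ge4D$. Jensen's inequality for the normalization of $\mathsf A$ gives
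$$\frac D{1+c}\le\log\Big(\frac2p\,\mathbf Ee^{\|\mathbf x_V\|^2/4}\Big)=\log\frac2p+\frac D2\log2.$$
Thus $D\le2\log(2/p)$. For a unit vector $\mathbf u\perp V$, (4) gives $\frac23(a|\mathbf u\cdot\mathbf w^*|-2)_+^2\le6$. Hence $\|a\mathbf w^*-a\mathbf w^*_V\|\le5$.

In the second round, take a $\frac12$-net of the unit sphere of $V$, of size $2^{O(D)}=\mathrm{poly}(1/\epsilon)$. For each $\mathbf u$ in the net and each integer $i$ with $|i|\le a+1$, estimate $\mathsf A(|\mathbf u\cdot\mathbf x-i|\le3)$ to within $0.01$. Let $i_{\mathbf u}$ maximize the estimate. By (4), its slab has measure at least $0.64$. Since $\mathsf A$ has total mass at most $1+c$, this slab meets the one in (4). Therefore $|i_{\mathbf u}-a\,\mathbf u\cdot\mathbf w^*|\le5$.

By linear programming, find $\mathbf m\in V$ with $|\mathbf u\cdot\mathbf m-i_{\mathbf u}|\le5$ throughout the net. The point $a\mathbf w^*_V$ is feasible, and so $\|\mathbf m-a\mathbf w^*_V\|\le20$. It follows that $\|\mathbf m-a\mathbf w^*\|\le25$ and $\theta(\mathbf m,\mathbf w^*)\le40/a$.

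**Localization.** For every $a$, we now have a unit vector $\mathbf w$ and a known bound $\alpha=\min\{\alpha_0,40/a\}$ such that
$$\theta:=\theta(\mathbf w,\mathbf w^*)\le\alpha\le1/2,\qquad a\alpha\le40.\tag{5}$$
Let $R=\alpha/\beta$, so that initially $R\lesssim\sqrt{\log(1/\epsilon)}$. We show that, for $R\ge2$, one round replaces $R$ by $C_1\sqrt{\log R}$, where $C_1$ is an absolute constant.

Let $b=\alpha(20+\sqrt{2\log R})$ and $B=\{|\mathbf w\cdot\mathbf x-a|\le b\}$. Estimate
$$\mathbf g=\mathbf E[Y\mathbf x^{\perp\mathbf w}\mathbb 1_B]/\phi(a)$$
to within $\beta$. Write $\mathbf w^*=\mathbf w\cos\theta+\mathbf v\sin\theta$ with a unit vector $\mathbf v\perp\mathbf w$. Without noise, $\mathbf g$ is $\mathbf 0$ if $\theta=0$, and otherwise it is
$$\frac{\mathbf v}{\phi(a)}\int_{a-b}^{a+b}\phi(z)\,\phi\Big(\frac{a-z\cos\theta}{\sin\theta}\Big)dz=\mathbf v\int_{a-b}^{a+b}\phi\Big(\frac{z-a\cos\theta}{\sin\theta}\Big)dz.$$
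By (5), $a(1-\cos\theta)\le20\alpha$. So the last integral lies between $(1-1/R)\sin\theta$ and $\sin\theta$. The noiseless value is therefore within $\alpha/R=\beta$ of $\mathbf v\sin\theta$.

Also by (5), $\Pr[B]/\nu\le2b\,\phi(a)e^{ab}/\nu\le R^{O(1)}$. The event $B$ is independent of $\mathbf x^{\perp\mathbf w}$. By Fact 2.1, the noise moves $\mathbf g$ by $O(\beta\sqrt{\log R})$.

Let $\hat{\mathbf g}$ be the projection of the estimate onto the ball of radius $1/2$ in $\mathbf w^\perp$. Replace $\mathbf w$ by $\sqrt{1-\|\hat{\mathbf g}\|^2}\,\mathbf w+\hat{\mathbf g}$. This expression is $2$-Lipschitz in $\hat{\mathbf g}$ on the ball, and it equals $\mathbf w^*$ at $\mathbf v\sin\theta$. The new angle is thus at most $C_1\beta\sqrt{\log R}$, which we take as the new $\alpha$.

Repeat this step as long as $R$ exceeds a large absolute constant. Then $\alpha$ decreases, so (5) persists. If $C_2$ is a large enough constant, induction shows that $R\le C_2\sqrt{\log^{(j)}(1/\epsilon)}$ after $j-1$ localization rounds. ∎

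**Remark 3.3.** For homogeneous halfspaces with noise rate at most $\epsilon$, Proposition 3.2 and Theorem 1.2(b) agree in every round. The optimal error after $r$ rounds is $\Theta\big(\epsilon\sqrt{\log^{(r)}(1/\epsilon)}\big)$. In particular, averaging is optimal among efficient non-adaptive learners.

### 3.3 Proof of Theorem 1.2(a)

We may assume $r\le\log^*(1/\epsilon)+2$. Algorithm 1 makes polynomially many runs of the subroutine. A run is abandoned if $D>2\log(2/p)$ or one of its steps is undefined, which happens only when its promise is false. So the algorithm is efficient.

Let $(\mathbf w^*,\sigma)$ be optimal, and round $\sigma$ down to a multiple of $\delta$ to get $\bar\sigma$. Then $\|\bar y-\bar\sigma(z)\|_2^2\le2\,\mathrm{OPT}+2\epsilon$. Let $\mathbf w\in\mathcal W$ have the smallest angle $\theta$ with $\mathbf w^*$. We check the hypothesis of Proposition 3.1 for $(\bar y,\bar\sigma)$.

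Given a level $t$, round $|a_t|$ down to $a\in\epsilon\mathbb Z$, and round $\nu_t+\epsilon$ up to $\nu\in\epsilon\mathbb Z$. One of the labels $Y$ disagrees with $\mathbb 1\{\pm\mathbf w^*\cdot\mathbf x>a\}$ with probability at most $\nu$. There are two cases.

- If $\nu\le c\bar\Phi(a)$, the corresponding run gives $\theta\,\phi(a_t)\lesssim\nu\sqrt{\log^{(r-2)}(1/\epsilon)}$.
- Otherwise, (1) gives $\phi(a_t)/(1+|a_t|)\lesssim\nu$.

So the hypothesis holds with $K^2\lesssim\log^{(r-2)}(1/\epsilon)$. It follows that $\mathcal L(\mathbf w;\bar\sigma)\lesssim K^2(\mathrm{OPT}+\epsilon)$, a bound that is immediate if $\theta=0$. Lemma 2.2 completes the proof. ∎

## 4 The Spectral Subroutine in $\log\log$ Rounds

Let $(\mathbf w^*,\sigma,M)$ be as in the definition of a warm start, and put $\eta=\mathcal L(\mathbf w^*;\sigma)+\epsilon$. For a unit vector $\mathbf w$, let $\mathbf H_{\mathbf w}$ be the $d\times n$ matrix with columns
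$$\sqrt n\,\mathbf E[y\,\mathbf x^{\perp\mathbf w}\mathbb 1\{\mathbf w\cdot\mathbf x\in I_i\}].$$
Up to the choice of slices, $\mathbf H_{\mathbf w}\mathbf H_{\mathbf w}^\top$ is the matrix $\mathbf M_{\mathbf w}$ of [WZDD25]. Let $\rho_j=\epsilon^{1/2^j}/(2C_3)$ for a large absolute constant $C_3$.

> **Algorithm 2 (Spectral Search).** Start from $\mathcal W_0=\{\mathbf w^{(0)}\}$. In round $j=1,\dots,r-1$, do the following for every $\mathbf w\in\mathcal W_{j-1}$.
> 1. Estimate $\mathbf H_{\mathbf w}$ to within $\sqrt\epsilon$ by a matrix with columns in $\mathbf w^\perp$. Let $\mathbf u\perp\mathbf w$ be its top left singular vector.
> 2. Put $\mathbf w\cos\gamma+\mathbf u\sin\gamma$ into $\mathcal W_j$ for $\gamma=0$ and for every $\gamma=\pm(1+\rho_j)^{-i}$ with $i\in\mathbb Z_{\ge0}$ and $|\gamma|\ge\epsilon$.
>
> In round $r$, apply Lemma 2.2 to $\mathcal W_{r-1}$.

For independent standard normals $z$ and $s$, define
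$$N(\theta)=\|\sigma(z)-\sigma(z\cos\theta+s\sin\theta)\|_2^2,\qquad g_\theta(z)=\mathbf E_s[s\,\sigma(z\cos\theta+s\sin\theta)].$$
The error bound of [ZWDD25] compares $N(\theta)$ with $\|g_\theta\|_2^2$. We need a version that also controls the rate of decay in $\theta$.

**Lemma 4.1.** *There is a non-decreasing function $J$ such that, for $0<\theta\le1/M$, we have $J(\theta)\lesssim1$ and $N(\theta)\lesssim\theta J(\theta)\lesssim\|g_\theta\|_2^2$.*

*Proof.* The measure $d\sigma$ is nonnegative, has mass at most $2$, and is supported on $[-M,M]$. The density of two standard normals with correlation $\cos\alpha$ is
$$\phi_\alpha(a,b)=\frac1{2\pi\sin\alpha}\exp\Big(-\frac{(a-b)^2}{2\sin^2\alpha}-\frac{ab}{1+\cos\alpha}\Big).$$
For $0<\alpha\le2/M$, let $Q(\alpha)=\iint\phi_\alpha\,d\sigma\,d\sigma$ and
$$J(\alpha)=\iint\exp\Big(-\frac{(a-b)^2}{2\sin^2\alpha}-\frac{ab}2\Big)d\sigma(a)\,d\sigma(b).$$
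The function $J$ is non-decreasing. The two exponents differ by $\frac12|ab|\tan^2(\alpha/2)\le2$. Hence $J(\alpha)\approx Q(\alpha)\sin\alpha\lesssim1$.

The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner [Pla54]. Writing $\sigma$ as a constant plus an integral of steps, we obtain
$$N(\theta)=2\int_0^\theta Q(\alpha)\sin\alpha\,d\alpha\lesssim\theta J(\theta).$$
The same representation gives $g_\theta(z)=\int\phi\big(\frac{a-z\cos\theta}{\sin\theta}\big)d\sigma(a)$. Thus $\|g_\theta\|_2^2=Q(\alpha)\sin^2\theta$, where $\cos\alpha=\cos^2\theta$. Since $\theta\le\alpha\le2\theta$, this is $\gtrsim\theta J(\theta)$. ∎

**Lemma 4.2.** *Let $\mathbf w^*=\mathbf w\cos\theta+\mathbf v\sin\theta$ with a unit vector $\mathbf v\perp\mathbf w$ and $0<\theta\le1/M$. The vector $\mathbf u$ of Algorithm 2 satisfies $\min_\pm\|\mathbf v\pm\mathbf u\|\lesssim\sqrt{\eta/(\theta J(\theta))}$.*

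*Proof.* With noiseless labels, $\mathbf H_{\mathbf w}=\mathbf v\mathbf b^\top$ for a vector $\mathbf b$ with $\|\mathbf b\|=\|\Pi g_\theta\|_2$. The function $g_\theta$ has total variation at most $2$. So (2) gives $\|\mathbf b\|\ge\|g_\theta\|_2-2\sqrt\epsilon$.

The functions $\sqrt n\,(\mathbf e\cdot\mathbf x)\mathbb 1\{\mathbf w\cdot\mathbf x\in I_i\}$ are orthonormal as $i$ varies and $\mathbf e$ ranges over an orthonormal basis of $\mathbf w^\perp$. By Bessel's inequality, the estimated matrix is $\mathbf v\mathbf b^\top+\mathbf Z$ with $\|\mathbf Z\|\le2\sqrt\eta$.

Its top singular value $s_1$ satisfies $s_1\ge\|g_\theta\|_2-4\sqrt\eta$ and $s_1\|\mathbf u^{\perp\mathbf v}\|\le\|\mathbf Z\|$. Hence $\|\mathbf u^{\perp\mathbf v}\|\le6\sqrt\eta/\|g_\theta\|_2$. Now apply Lemma 4.1. ∎

**Proof of Theorem 1.3(a).** We may assume $r\le\log_2\log(1/\epsilon)+2$. Round $j$ multiplies the length of the list by $O(\epsilon^{-1/2^j}\log(1/\epsilon))$. All lists therefore have length at most $\epsilon^{-1-o(1)}$.

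Let $\theta_j$ be the smallest angle between $\mathbf w^*$ and a vector of $\mathcal W_j$. These angles are non-increasing, and we may assume they are positive. Put $R_j=\theta_jJ(\theta_j)/\eta$. Then $R_0\le C_3/\epsilon$, and $R_j\le C_3$ whenever $\theta_{j-1}<\epsilon$.

If $\theta_{j-1}\ge\epsilon$, some step length $|\gamma|$ is within $\rho_j\theta_{j-1}$ of $\theta_{j-1}$. With the right sign, Lemma 4.2 gives $\theta_j\le C_3\theta_{j-1}(\rho_j+R_{j-1}^{-1/2})$. Since $J$ is non-decreasing,
$$R_j\le C_3\big(\rho_jR_{j-1}+\sqrt{R_{j-1}}\big).$$
By induction, $R_j\le4C_3^2\,\epsilon^{-1/2^j}$. By Lemma 4.1, some $\mathbf w\in\mathcal W_{r-1}$ has $\mathcal L(\mathbf w;\sigma)\lesssim\epsilon^{-1/2^{r-1}}\eta$. Lemma 2.2 completes the proof. ∎

## 5 Lower Bounds

Fix $k$ and let $m=8k$. In this section, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

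Both hard instances perturb the same halfspace. Given $\theta_1,\dots,\theta_r\in(0,1/4]$ and independent standard normals $z_1,\dots,z_{r+1}$, let
$$\ell_{r+1}=z_{r+1},\qquad\ell_j=z_j+\theta_j\ell_{j+1},\qquad G=\mathrm{sign}(\ell_1),\qquad\Theta_j=\theta_1\cdots\theta_j.$$
Then $\ell_1=\sum_j\Theta_{j-1}z_j$ with $\Theta_0=1$, and each $\ell_j$ has variance at most $2$.

### 5.1 Layered Functions

Write $\mathsf E_jF$ for the conditional expectation of $F$ given its first $j$ variables.

**Definition 5.1.** A function $F(z_1,\dots,z_b)$ is *layered* if the following holds for each $j<b$. For almost every $(z_1,\dots,z_{j-1})$, the function $F-\mathsf E_jF$ is orthogonal to all polynomials of degree at most $m$ in $(z_j,\dots,z_b)$.

In particular, a function of the first variable alone is layered. For an orthonormal frame $\mathbf U=(\mathbf u_1,\dots,\mathbf u_{r+1})$ in $\mathbb R^d$, let $F_{\mathbf U}(\mathbf x)=F(\mathbf U^\top\mathbf x)$.

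**Lemma 5.2 (One Direction per Round).** *Let $\epsilon$ be small enough in terms of $k$, with $r+1\le1/\epsilon$ and $d\ge\epsilon^{-8}$. Let $F:\mathbb R^{r+1}\to[-1,1]$ be layered, and suppose $\|F-\kappa G\|_2^2\le\epsilon\le\Theta_r/100$ for some $\kappa\in\{\frac12,1\}$.*

*Consider labels with $\mathbf E[y\mid\mathbf x]=F_{\mathbf U}(\mathbf x)$, and an $(r,\exp(d^{1/5}),d^{-k})$-learner that is also told $\mathbf u_j$ after round $j$. Assume that $y\in\{\pm1\}$ or that the learner is correlational. Then, for some $\mathbf U$ and some valid oracle, its loss is at least $\Theta_r/25$ with probability at least $0.9$.*

*Proof.* Choose $\mathbf U$ uniformly at random. We begin with a claim.

*Claim.* Fix $j\le r+1$, the vectors $\mathbf u_1,\dots,\mathbf u_{j-1}$, and a function $\psi:\mathbb R^d\to[-1,1]$. Let $\|f\|_2\le1$ and $0\le l\le m$. Suppose that, given $z_1,\dots,z_{j-1}$, the function $f$ is orthogonal to all polynomials of degree at most $l$ in the other variables. Then
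$$\Pr\big[|\langle\psi,f_{\mathbf U}\rangle|>2d^{-(l+1)/8}\big]\le2e^{-d^{1/4}/10}.$$

To prove this, let $\mathbf U,\mathbf U'$ be independent completions of the fixed vectors, with new columns $\mathbf W,\mathbf W'$. Condition on $z_1,\dots,z_{j-1}$, and expand in Hermite polynomials in the singular bases of $\mathbf W^\top\mathbf W'$. Only degrees above $l$ occur, so
$$|\langle f_{\mathbf U},f_{\mathbf U'}\rangle|\le\|\mathbf W^\top\mathbf W'\|^{l+1}.$$
By concentration on the sphere, all entries of $\mathbf W^\top\mathbf W'$ are at most $d^{-3/8}$ in magnitude, except with probability $\beta=2d^{1/4}e^{-d^{1/4}/4}$. In that case $\|\mathbf W^\top\mathbf W'\|\le d^{-1/4}$, because $r+1\le d^{1/8}$.

Let the event $E=\{\langle\psi,f_{\mathbf U}\rangle>2d^{-(l+1)/8}\}$ have probability $\alpha$. By Cauchy–Schwarz,
$$4\alpha^2d^{-(l+1)/4}\le\big\|\mathbf E_{\mathbf U}[\mathbb 1_Ef_{\mathbf U}]\big\|_2^2\le\alpha^2d^{-(l+1)/4}+\beta.$$
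For large $d$ this gives $\alpha\le e^{-d^{1/4}/10}$. The same bound holds for $-\psi$, which proves the claim.

When $y\in\{\pm1\}$, each query is a function of $\mathbf x$, whose mean does not depend on $\mathbf U$, plus a correlational query. So it suffices to treat queries $y\psi(\mathbf x)$. Fix the learner's random bits, and answer such a query in round $j$ with $\langle\psi,(\mathsf E_jF)_{\mathbf U}\rangle$. With these answers, the queries of round $j$ depend only on $\mathbf u_1,\dots,\mathbf u_{j-1}$. The output $h$ depends only on $\mathbf u_1,\dots,\mathbf u_r$. We may assume $|h|\le1$, since clipping does not increase the loss.

Apply the claim to each query of round $j$, with $f=F-\mathsf E_jF$ and $l=m$. Apply it also to $h$, with $j=r+1$, $f=F-\mathsf E_rF$ and $l=0$. By a union bound, with probability at least $0.9$ all answers are within $d^{-k}$ of the truth and
$$\mathbf E(y-h(\mathbf x))^2\ge\|F_{\mathbf U}-h\|_2^2\ge\|F-\mathsf E_rF\|_2^2-4d^{-1/8}.$$
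Whenever one of these answers would be invalid, the oracle returns the true value instead. By averaging, some fixed $\mathbf U$ achieves the same probability over the learner's random bits.

Resampling $z_{r+1}$ turns $G$ into a halfspace at angle at least $\Theta_r$ from it. Therefore $\|G-\mathsf E_rG\|_2^2\ge2\Theta_r/\pi$. The loss is thus at least
$$\big(\tfrac12\sqrt{2\Theta_r/\pi}-\sqrt\epsilon\big)^2-4\epsilon\ge\Theta_r/25.\qquad∎$$

### 5.2 Cancelling Moments by Flipping Labels

Let $\mathcal P$ be the space of polynomials $P(z,s)$ of degree at most $m$ with $\mathbf E_sP(z,s)=0$ for all $z$. Given $t$, write
$$P=\sum_i(z-t)^iP_i(s),\qquad|P|_t=\max_i\|P_i\|_2.$$
Noise can move the mean of a Boolean label only toward the opposite sign. The next lemma shows that exact cancellation remains cheap under this constraint.

**Lemma 5.3.** *There is $A=A(k)$ such that the following holds for all $S$ large enough in terms of $k$. Let $\theta=e^{-S^2}$ and $|t|\le3S$. Let $\Lambda$ be a linear functional on $\mathcal P$ with*
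$$|\Lambda(P)|\le30\,\theta\phi(t)\big(\|P_0\|_2+|P|_t/S\big).\tag{6}$$
*Then there is $\chi:\mathbb R^2\to[0,1]$, vanishing where $|z-t|\le3S\theta$, such that $\mathbf E\chi\le A\theta\phi(t)/S$ and*
$$\mathbf E[\chi(z,s)\,\mathrm{sign}(z-t)P(z,s)]=\Lambda(P)\quad\text{for all }P\in\mathcal P.$$

*Proof.* Let $\mu=A\theta\phi(t)/S$. The functions $\chi$ with the required range, support and mass form a convex, weakly compact subset of $L_2$. The functionals they induce form a compact convex subset of the dual of $\mathcal P$. By the separation theorem, it suffices to find, for each $P$, one such $\chi$ with $\mathbf E[\chi\,\mathrm{sign}(z-t)P]\ge\Lambda(P)$.

Normalize $|P|_t=1$, and let $\Delta=S^{-m-1}$. We will find a set $E\subseteq\{|z-t|\ge\Delta/2\}$ such that
$$\Pr[E]\ge c\Delta e^{-S^2/2}\phi(t),\qquad\mathrm{sign}(z-t)P\ge c(S\|P_0\|_2+1)\ \text{ on }E.$$
This suffices. Take $A=30/c$. For large $S$ we have $\Delta/2>3S\theta$ and $\Pr[E]\ge\mu$, so $\chi=\mu\mathbb 1_E/\Pr[E]$ works by (6).

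*Case 1: $S\|P_0\|_2\le1$.* Choose a sign $\varsigma$ with $\varsigma t\le0$. On the strip $\varsigma(z-t)\in[\frac12,1]$ we have $\phi(z)\ge\phi(t)/2$. Take $z$ uniform on this interval and $s$ Gaussian. Then $P$ has mean zero. By equivalence of norms in the variables $(z-t,s)$, it satisfies $\mathbf E|P|\ge c$ and $\mathbf EP^2\le C$. The Paley–Zygmund inequality for $(\varsigma P)_+$ shows that $\varsigma P\ge c$ with probability at least $c$. This gives a set $E$ of Gaussian measure at least $c\phi(t)$.

*Case 2: $S\|P_0\|_2>1$.* Since $P_0$ has mean zero, one of its nonconstant coefficients has magnitude at least $c\|P_0\|_2$. So $u\mapsto P_0(Su)$ has a coefficient of magnitude at least $cS\|P_0\|_2$. By equivalence of norms, its supremum norm on $[0,1]$ is at least $cS\|P_0\|_2$, and its derivative there is at most $C$ times that norm. Hence, for some sign $\varsigma$, we have $\varsigma P_0\ge cS\|P_0\|_2$ on an interval $I\subseteq[0,S]$ of length at least $c$.

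For $s\in I$ and $|z-t|\le\Delta$, we have $|P-P_0|\le C\Delta S^m=C/S$ and $\phi(z)\ge\phi(t)/2$. For large $S$, the set $E=\{\varsigma(z-t)\in[\Delta/2,\Delta],\ s\in I\}$ therefore has both properties. ∎

### 5.3 Proof of Theorem 1.2(b)

Let $S$ be large in terms of $k$. Define
$$S_{r+1}=S_r=S,\qquad\theta_j=e^{-S_j^2},\qquad S_{j-1}=2S_j/\theta_j\quad(1\le j\le r).$$
Let $G^j_t=\mathrm{sign}(\ell_j-t)$. For $j=r+1,\dots,1$ and $t\in\mathbb R$, we construct functions $F^j_t(z_j,\dots,z_{r+1})\in[-1,1]$. Write $e_j(t)=\|F^j_t-G^j_t\|_1$ and $\eta_j=\int_{\mathbb R}e_j(t)\,dt$. We maintain three properties.

1. $F^j_t$ is layered.
2. $F^j_t\equiv-\mathrm{sign}(t)$ for $|t|>3S_j$.
3. $\eta_{r+1}\le\theta_r/S$, and $\eta_j\le(2A+3)\,\theta_j\cdots\theta_r/S$ for $j\le r$.

Property 3 implies $3S_j\eta_j\le1$. We take Property 2 as the definition of $F^j_t$ for $|t|>3S_j$. For these $t$ we have $e_j(t)\le2e^{-t^2/4}$, so they contribute at most $e^{-S_j^2}/S_j$ to $\eta_j$. Setting $F^{r+1}_t=G^{r+1}_t$ for the remaining $t$ gives the base case.

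**The inductive step.** Let $j\le r$ and $|t|\le3S_j$. Write $z=z_j$ and $s=z_{j+1}$. Since $G^j_t=G^{j+1}_{(t-z)/\theta_j}$, we start from
$$\tilde F=F^{j+1}_{(t-z)/\theta_j}(z_{j+1},\dots,z_{r+1}).$$
It equals $\mathrm{sign}(z-t)$ outside the band $|z-t|\le3S_j\theta_j$. For $P\in\mathcal P$, let
$$\Lambda(P)=\mathbf E[\tilde FP]=\mathbf E[(\tilde F-\mathrm{sign}(z-t))P].$$

We verify (6) with parameter $S_j$. We have $\|G^{j+1}_u+\mathrm{sign}(u)\|_2\le2e^{-u^2/8}$ and $\|F^{j+1}_u-G^{j+1}_u\|_2^2\le2e_{j+1}(u)$. By Property 2 and Cauchy–Schwarz,
$$\int\|F^{j+1}_u+\mathrm{sign}(u)\|_2\,du\le\int2e^{-u^2/8}du+\sqrt{6S_{j+1}\cdot2\eta_{j+1}}\le13.$$
Inside the band, $\phi(z)\le2\phi(t)$ and $\|P(z,\cdot)\|_2\le\|P_0\|_2+|P|_t/S_j$. Applying Cauchy–Schwarz for each $z$ and substituting $u=(t-z)/\theta_j$ gives (6).

Let $\chi$ be given by Lemma 5.3. We take the solution of least $L_2$ norm, which makes the choice measurable in $t$. Define
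$$F^j_t=\tilde F-\chi(z,s)\,\mathrm{sign}(z-t).$$
Outside the band this equals $(1-\chi)\,\mathrm{sign}(z-t)$, and inside it equals $\tilde F$. So $|F^j_t|\le1$. By construction, $F^j_t$ is orthogonal to $\mathcal P$.

**The function is layered.** Write $F=F^j_t$. For fixed $z$, it is either some $F^{j+1}_u$ or a function of $s$ alone. In both cases it is layered in the remaining variables. This gives every condition of Definition 5.1 except the first.

For the first, let $Q$ be a polynomial of degree at most $m$ in all the variables. By the previous paragraph, $F-\mathbf E[F\mid z,s]$ is orthogonal to $Q$. Hence
$$\langle F-\mathbf E[F\mid z],\,Q\rangle=\langle F,\ \mathbf E[Q\mid z,s]-\mathbf E[Q\mid z]\rangle=0,$$
because the last polynomial lies in $\mathcal P$.

**The amount of noise.** For $|t|\le3S_j$,
$$e_j(t)\le\int\phi(z)\,e_{j+1}\Big(\frac{t-z}{\theta_j}\Big)dz+\frac{A\theta_j\phi(t)}{S_j}.$$
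Both $\eta_j$ and $e_j(0)$ are therefore at most $\theta_j\eta_{j+1}+(A+1)\theta_j/S_j$. Unrolling this recurrence bounds them by
$$\theta_j\cdots\theta_r\,\eta_{r+1}+(A+1)\sum_{i=j}^r\frac{\theta_j\cdots\theta_i}{S_i}\le(2A+3)\frac{\theta_j\cdots\theta_r}S,$$
since each term of the sum is half of the next. This proves Property 3.

**The hard instance.** Let $F=F^1_0$, and let $y\in\{\pm1\}$ have conditional mean $F_{\mathbf U}(\mathbf x)$. The homogeneous halfspace $G_{\mathbf U}$ has loss
$$2e_1(0)\le\epsilon(S):=(4A+6)\,\Theta_r/S.$$
This loss is an upper bound on both $\mathrm{OPT}$ and $\|F-G\|_2^2$.

It remains to choose $S$. We have $1/\epsilon(S)\le S_0\le4S_0^2$. Moreover,
$$\log(4S_{j-1}^2)=\log(16S_j^2)+2S_j^2\le4S_j^2.$$
Hence $\log^{(r)}(1/\epsilon(S))\le4S^2$. The function $\epsilon(S)$ is continuous and tends to zero. So if $\log^{(r)}(1/\epsilon)\ge C_k$ with $C_k$ large enough, there is an admissible $S$ with $\epsilon(S)=\epsilon$. It satisfies $S\ge\frac12\sqrt{\log^{(r)}(1/\epsilon)}$.

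Now $\Theta_r=\epsilon S/(4A+6)\ge100\epsilon$, and the other hypotheses of Lemma 5.2 also hold when $C_k$ is large. With probability at least $0.9$, the learner's loss is at least $c\,\epsilon\sqrt{\log^{(r)}(1/\epsilon)}$, while $\mathrm{OPT}\le\epsilon$. ∎

### 5.4 Proof of Theorem 1.3(b)

We first construct an instance for $r$ rounds without a warm start. Let $\mathrm{He}_0,\dots,\mathrm{He}_m$ be the Hermite polynomials. They are linearly independent on $[-1,1]$, so there are bounded functions $f_0,\dots,f_m$ with $\langle f_a,\mathrm{He}_b\rangle=\mathbb 1\{a=b\}$. For $j\le r$, $0\le a\le m$ and $1\le b\le m$, define
$$c^j_{ab}=\mathbf E[G\,\mathrm{He}_a(z_j)\mathrm{He}_b(z_{j+1})\mid z_1,\dots,z_{j-1}],$$
$$\xi_j=\sum_{a,b}c^j_{ab}\,f_a(z_j)f_b(z_{j+1}),\qquad F=\tfrac12\Big(G-\sum_{j=1}^r\xi_j\Big).$$

**The function is layered.** We have $\mathbf Ef_b=0$ for $b\ge1$. So the $\xi_j$ are martingale differences, and
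$$\mathsf E_{j+1}F-\mathsf E_jF=\tfrac12(\mathsf E_{j+1}G-\mathsf E_jG-\xi_j).$$
Given $z_1,\dots,z_{j-1}$, this difference is orthogonal to $\mathrm{He}_a(z_j)\mathrm{He}_b(z_{j+1})$ for all $0\le a,b\le m$. It does not depend on later variables. Summing the differences from index $j$ onward gives the condition of Definition 5.1.

**The amount of noise.** Given $z_1,\dots,z_{j-1}$, we have $G=\mathrm{sign}(z_j+\theta_j\ell_{j+1}-t)$. Here $t=0$ if $j=1$. For $j\ge2$, the threshold $t$ is Gaussian with density at most $\Theta_{j-1}$. Since $b\ge1$, subtracting $\mathrm{sign}(z_j-t)$ from $G$ does not change $c^j_{ab}$. Thus
$$|c^j_{ab}|\le2\,\mathbf E\Big[|\mathrm{He}_b(z_{j+1})|\,\Big|\int_{t-\theta_j\ell_{j+1}}^t|\mathrm{He}_a|\,\phi\Big|\Big].$$
As a function of $t$, the right side has both supremum and integral at most $C\theta_j$. Hence $|\xi_j|\le C\theta_j$ and $\|\xi_j\|_2^2\le C\Theta_j\theta_j$.

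Take $\theta_j=\theta_{j+1}^2/2$ for $j<r$. Each $\Theta_j\theta_j$ is then half of the next. By orthogonality of the $\xi_j$,
$$\|F-G/2\|_2^2\le A'\,\Theta_r\theta_r$$
for some $A'=A'(k)\ge1$. By continuity, choose $\theta_r$ so that the right side equals $\epsilon$. Since $\Theta_r\theta_r\ge\theta_1^2\ge(\theta_r/2)^{2^r}$, we get $\theta_r\le2\epsilon^{1/2^r}$.

**The hard instance.** Suppose $\epsilon^{-1/2^r}\ge C_k$ with $C_k$ large. Then $\theta_r$ is small, so $|F|\le1$ and $\Theta_r\ge100\epsilon$. Let $y=F_{\mathbf U}(\mathbf x)$. The activation $\frac12\mathrm{sign}$ shows that $\mathrm{OPT}\le\epsilon$. By Lemma 5.2, an $r$-round correlational learner suffers loss at least
$$\Theta_r/25=\epsilon/(25A'\theta_r)\ge c\,\epsilon^{1-1/2^r}.$$

Finally, $\mathbf u_1$ is within angle $2\theta_1\le1/2$ of the normal of $G_{\mathbf U}$. It is therefore a warm start with $M=2$. An $r$-round learner that is given $\mathbf u_1$ is an $(r+1)$-round learner in the sense of Lemma 5.2, with an empty first round. Applying the construction with $r+1$ in place of $r$ proves the theorem. ∎

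## 6 Conclusions and Future Directions

Constant-factor robust learning of monotone SIMs takes $\log^*(1/\epsilon)\pm O(1)$ rounds of statistical queries. With correlational queries and a warm start, it takes $\log_2\log(1/\epsilon)\pm O(1)$ rounds.

For a fixed number of rounds, we have found the optimal ratio up to a constant factor only for homogeneous halfspaces. It remains open whether an unknown activation really costs additional rounds. It would also be interesting to know whether ratios arbitrarily close to $1$ can be reached in $\log^*(1/\epsilon)+O(1)$ rounds.
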